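\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\RN}{\mathsf{R}_N}
\newcommand{\CN}{\mathsf{C}_N}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Az}{{\bf(A$_z$)}}
\newcommand{\Af}{{\bf(A$_f$)}}
\newcommand{\Al}{{\bf(A$_\lambda$)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Mean-Field Stochastic Optimization in Proportional Dimension:\\ the Convex and Strongly Regularized Cases}
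\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ interacting diffusions steered by a common control which is adapted to all of their noises. The control acts through $m$ i.i.d.\ sub-Gaussian features per particle, and $m/N\to\kappa\in(0,\infty)$. We assume smooth coefficients, and either affine dynamics with convex losses or a sufficiently large weight penalty. We prove that the value and the empirical laws of the optimal weights and states converge, and we identify the limit. It is a McKean--Vlasov control problem in which a representative particle chooses a private adapted control, and is perturbed by a Gaussian process whose forecasts have the same second moments as those of the control. A test sample feels only the Gaussian process. This gives the exact limiting generalization gap of the associated continuous-depth residual network. For a scalar integrator with a convex terminal loss, we obtain a formula of Parisi type for the value.
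\end{abstract}

\section{Introduction}

We consider $N$ diffusions which interact through an empirical average and obey a single control $(\vartheta,\theta_1,\ldots,\theta_m)$. Particle $i$ receives the control through its own features $(S^i,z_{i1},\ldots,z_{im})$:
\begin{align}\label{eq:model}
dX^i(t)=f\Big(t,U^i(t),X^i(t),\frac1N\sum_{j=1}^N\rho(X^j(t))\Big)dt+\varepsilon\,dW^i(t),\qquad
U^i=\Big(S^i\vartheta,\ \frac1{\sqrt m}\sum_{a=1}^mz_{ia}\theta_a\Big).
\end{align}
The control may depend on all the data and on the past of all the Brownian motions $W^i$. It minimizes
\begin{align}\label{eq:cost}
J_N(\vartheta,\theta):=\Ex_0\Big[\frac1N\sum_{i=1}^N\Big(L(X^i(T),Y^i)+\int_0^TR(X^i(t),Y^i)dt\Big)+|\vartheta|_\lambda^2+\frac1m\sum_{a=1}^m|\theta_a|_\lambda^2\Big].
\end{align}
Here $Y^i$ is a label, $\Ex_0$ is the expectation given the data, and
\[
|h|_\lambda^2:=\int_0^T\big(\lambda_1|h(t)|^2+\lambda_2|h'(t)|^2\big)dt,\qquad\lambda_1>0,\quad\lambda_2\ge0.
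\]

\cite{BCL} introduced problems of this kind, with a control of fixed dimension, and proved their $\Gamma$-convergence as $N\to\infty$. They raised two further questions: what role the input dimension plays, and how the limit is related to the deterministic control of a Fokker--Planck--Kolmogorov (FPK) equation. The objective of this paper is to find the limit when the number of weights is comparable to the number of samples, that is, when $m/N\to\kappa\in(0,\infty)$. In this regime the control can respond to each individual label and to each individual Brownian path.

Our {\it main result} (Theorem~\ref{thm:main}) holds for smooth coefficients and i.i.d.\ sub-Gaussian $z_{ia}$, independent of the other data. It requires either that the dynamics be affine and the losses convex, or that $\lambda_1$ be large enough. The limit is a control problem for one McKean--Vlasov particle with input
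\[
U=(S\vartheta,\ \gamma+\sqrt\kappa\,w).
\]
The path $\vartheta$ is deterministic. The process $w$ is a private adapted control, of cost $\Ex|w|_\lambda^2$. The process $\gamma$ is centered, Gaussian, and independent of the data and noise of the particle. It is tied to $w$ by one constraint: at every time $t$, the forecasts $\Ex[\gamma|\F_t]$ and $\Ex[w|\F_t]$ of the two whole paths have the same second moments. One may think of $\sqrt\kappa\,w$ as the part of the shared control which is addressed to the particle, and of $\gamma$ as the interference from the parts addressed to all the others.

We prove convergence of the value, of the empirical law of the optimal weights, and of the empirical laws of the training and test trajectories. The deterministic FPK problem is the correct limit when $m=o(N)$, and it is not the limit for any $\kappa>0$ covered by the theorem, apart from one degenerate case (Corollary~\ref{cor:gap}). For a scalar integrator with a convex terminal loss, the value has an explicit min--max representation (Theorem~\ref{thm:parisi}).

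The proof has three steps. First, we construct a Gaussian isometry $\G$ which commutes with the filtration, and we show by an averaging argument that nothing is lost by taking $\gamma=\G w$. This turns the non-convex constraint into a linear one. Second, we show that the random matrix $z$ acts asymptotically as the operator $\G+\sqrt\kappa$, {\it jointly with conditional expectations}. These conditional expectations are taken given the whole matrix, and we handle them by running a message passing recursion on two noise paths which branch at time $t$. Third, we transfer the first order condition of the limit to the sampled problem. The second step uses no convexity, so it also describes any fixed number of gradient steps for every $\lambda_1>0$ (Proposition~\ref{prop:gd}).\\

\noindent{\bf Connections to deep ResNets and to high-dimensional statistics.} Eq.~\eqref{eq:model} describes a residual network (ResNet) of continuous depth, with batch normalization and injected noise, in which a high-dimensional input is fed to every layer. The control formulation of training was analyzed by \cite{EHL}. In fixed dimension, \cite{LMMZ} give convergence rates for shared controls, \cite{BT} develop a limit theory for controls adapted to a common noise, and \cite{Marion} proves generalization bounds. Optimal rates for individually controlled particles are obtained in \cite{Munoz}. These results do not identify a limit when the dimension of a shared control is proportional to $N$.

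Exact asymptotics in proportional dimension are known for {\it static} convex problems. See \cite{BM12}, \cite{DM}, \cite{TAH} and, for finitely many outputs, \cite{Loureiro}. \cite{DL} treat noise injection with weights that do not observe the noise. In \eqref{eq:cost} the unknown is a non-anticipating functional of $N$ Brownian motions, which these works do not cover. \cite{Urbani} studies a different disordered control problem by the replica method. \cite{MZ24,MZ26} use stochastic control and Parisi formulas to describe what message passing achieves in static problems, where time is the running time of an algorithm. At $t=0$, our constraint is the fixed point equation of their first stage. To our knowledge, the limiting problem below and the convergence to it are new.

We borrow several ideas. State evolution for approximate message passing is due to \cite{Bolthausen} and \cite{BM11}, and we use it in the universal form of \cite{WZF}. Its use to certify a convex minimizer goes back to \cite{BM12}, and its use to follow gradient methods is developed in \cite{CCM}. Replacing a random matrix by an operator on a Gaussian space is in the spirit of free probability and of \cite{Yang} and \cite{CCFF}.\\

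Section~\ref{sec:problem} states the assumptions and the main result. Section~\ref{sec:limit} solves the limiting problem. Section~\ref{sec:transfer} relates it to the sampled system, and Section~\ref{sec:min} proves the convergence of minimizers. Section~\ref{sec:resnet} gives the consequences for ResNets and the explicit formula. Section~\ref{sec:end} lists what remains open. Two auxiliary proofs are in the Appendix.

\section{Sampled Stochastic Control Problem and its Limit}\label{sec:problem}

All dimensions other than $N$ and $m$ are fixed. We take $X^i(t),Y^i\in\R^d$, $W^i(t)\in\R^p$, $\vartheta(t)\in\R^l$, $\theta_a(t)\in\R^k$ and $S^i\in\R^{k_0\times l}$. The matrix $\varepsilon$ may be degenerate. Set $\zeta^i:=(S^i,X^i(0),Y^i)$ and $\xi^i:=(\zeta^i,W^i)$. The paths $W^i$ and $X^i$ are measured in the uniform norm, and $U^i$ in $\mathcal L:=L^2((0,T);\R^{k_0+k})$. Let $\Hc_k$ be the Hilbert space of $\R^k$-valued paths with norm $|\cdot|_\lambda$. For random variables, $\|\cdot\|$ is the $L^2$ norm and $\|w\|_\lambda^2:=\Ex|w|_\lambda^2$. We write $\W$ for the quadratic Wasserstein distance. We impose the following assumptions.
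\begin{itemize}
\item[\Az] $m/N\to\kappa\in(0,\infty)$. The $z_{ia}$ are i.i.d.\ with a fixed sub-Gaussian law of mean $0$ and variance $1$. The $\zeta^i$ are i.i.d.\ with a fixed square integrable law, and $\Ex[(S^i)^\top S^i]\preceq I$. The $W^i$ are independent Brownian motions. These three families are independent.
\item[\Af] $f$ is continuous. The maps $f(t,\cdot)$ and $\rho$ are $C^2$, with first and second derivatives bounded uniformly in $t$. The losses $L,R\ge0$ are $C^2$ with bounded second derivatives. Either $f(t,\cdot)$ and $\rho$ are affine, or $\nabla_xL$ and $\nabla_xR$ are bounded.
\end{itemize}
In contrast to \cite{BCL}, we do not confine the weights to a compact set.

\subsection{Sampled Control Problem}

Let $(\F^N_t)$ be the augmented filtration generated by $z$, $(\zeta^i)_{i\le N}$ and $(W^i(s))_{s\le t,\,i\le N}$. We write $\Ex_t$ for the conditional expectation at time $t$, in whichever filtration is in use. A control is an adapted square integrable $\Hc_l\times\Hc_k^m$-valued random variable, and
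\[
V_N:=\operatorname*{ess\,inf}_{(\vartheta,\theta)}J_N(\vartheta,\theta).
\]

We define the loss on an arbitrary probability space. Let $\xi=(S,X(0),Y,W)$ and $U$ be square integrable, where $W$ is any continuous path starting at $0$. Let $X$ solve
\begin{align}\label{eq:mkv}
X(t)=X(0)+\int_0^tf\big(s,U(s),X(s),\Ex\rho(X(s))\big)ds+\varepsilon W(t),
\end{align}
and set $\Phi(\xi,U):=\Ex[L(X(T),Y)+\int_0^TR(X(t),Y)dt]$. On $\{1,\ldots,N\}$ with the uniform measure, \eqref{eq:mkv} is \eqref{eq:model} for a fixed realization of the noise. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:reg}
Let {\Af} hold. Then $\Phi(\xi,\cdot)$ is Fr\'echet differentiable in $L^2$, with gradient $D=(D^1,D^2)$ split as $U$ is. Both $X$ and $D$ are Borel functions of $(\xi,U)$, and these functions depend only on $\Law(\xi,U)$. There is a constant $C_0$, independent of the probability space, such that for any two inputs
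\begin{align}\label{eq:lip}
\|X-\tilde X\|+\|D-\tilde D\|\le C_0\big(\|\xi-\tilde\xi\|+\|U-\tilde U\|\big).
\end{align}
\end{lemma}

Let $c_0\ge0$ be the least constant such that $U\mapsto\Phi(\xi,U)+c_0\|U\|^2$ is convex for every $\xi$ on every probability space. By \eqref{eq:lip}, $c_0\le C_0/2$. Our last assumption is
\begin{itemize}
\item[\Al] $\delta:=1-c_0(1+\sqrt\kappa)^2/\lambda_1>0$.
\end{itemize}
If $f(t,\cdot)$ and $\rho$ are affine and $L,R$ are convex in $x$, then $c_0=0$, and {\Al} holds for every $\lambda_1>0$.

\subsection{Limiting Control Problem and Main Result}

Let $(\Omega,\F,\Px)$ carry a copy $\xi=(\zeta,W)$ of $\xi^1$ and, independently, a sequence $B=(B^n)_{n\ge1}$ of independent real Brownian motions with standard Gaussian initial values. Let $(\F_t)$ be the augmented filtration generated by $\zeta$, $W$ and $B$, and take $\F=\F_T$. Let $\K\subset L^2(\Omega)$ be the closed linear span of the $B^n(t)$. It is a Gaussian space independent of $\xi$. For $w\in L^2(\Omega;\Hc_k)$ and $h\in\Hc_k$, write $w^h:=\langle w,h\rangle_\lambda$.

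\begin{definition}\label{def:adm}
A triple $(\vartheta,w,\gamma)$ is admissible if $\vartheta\in\Hc_l$ is deterministic, $w,\gamma\in L^2(\Omega;\Hc_k)$ are adapted, and
\begin{align}\label{eq:constraint}
\gamma^h\in\K,\qquad\Ex\big[(\Ex_t\gamma^h)^2\big]=\Ex\big[(\Ex_tw^h)^2\big]\qquad\text{for all }h\in\Hc_k,\ t\in[0,T].
\end{align}
\end{definition}
The limiting problem is
\begin{align}\label{eq:V}
V:=\inf_{(\vartheta,w,\gamma)\text{ admissible}}J(\vartheta,w,\gamma),\qquad
J(\vartheta,w,\gamma):=\Phi\big(\xi,(S\vartheta,\gamma+\sqrt\kappa\,w)\big)+|\vartheta|_\lambda^2+\|w\|_\lambda^2.
\end{align}

Given a control of the sampled problem, let $\mu^N$ be the empirical law of $(\xi^i,U^i,X^i)_{i\le N}$. Let $\mu^N_{\rm test}$ be the corresponding law when the same weight paths are applied to an independent copy of $(z,(\xi^i)_{i\le N})$.

\begin{definition}\label{def:conv}
Controls $(\vartheta_N,\theta_N)$ converge to the triple $(\vartheta,w,\gamma)$ if the following hold in probability, with laws compared in $\W$ and with $X$ given by \eqref{eq:mkv}:
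\begin{itemize}
\item[(i)] $|\vartheta_N-\vartheta|_\lambda\to0$ and $\frac1m\sum_a\delta_{\theta_{N,a}}\to\Law(\gamma)$;
\item[(ii)] $\mu^N\to\Law(\xi,U,X)$ with $U=(S\vartheta,\gamma+\sqrt\kappa\,w)$;
\item[(iii)] $\mu^N_{\rm test}\to\Law(\xi,U,X)$ with $U=(S\vartheta,\gamma)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let {\Az}, {\Af} and {\Al} hold.
\begin{itemize}
\item[(i)] Problem \eqref{eq:V} has an optimal triple $(\vartheta^*,w^*,\gamma^*)$. The path $\vartheta^*$ and the law of $(\xi,w^*,\gamma^*)$ are unique.
\item[(ii)] $V_N\to V$ in probability.
\item[(iii)] On events in $\F_0^N$ whose probability tends to one, the sampled problem has a unique optimal control. These controls converge to $(\vartheta^*,w^*,\gamma^*)$.
\end{itemize}
\end{theorem}

In particular, the limit does not depend on the law of the $z_{ia}$, and the empirical law of the optimal weights $\theta_a$ is asymptotically Gaussian.

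\section{Optimal Solutions of the Limiting Problem}\label{sec:limit}

This section proves Theorem~\ref{thm:main}(i). The constraint \eqref{eq:constraint} is not convex. We remove it by choosing $\gamma$ as a linear function of $w$.

\begin{lemma}\label{lem:G}
There are linear isometries $\G,\G':L^2(\Omega)\to\K$, with orthogonal ranges, which commute with every $\Ex_t$.
\end{lemma}

\begin{proof}
By martingale representation, each $b\in L^2(\Omega)$ has a unique expression $b=\Ex_0b+\int_0^T\phi(t)\cdot d(W,B)(t)$, with $\phi\in L^2((0,T);L^2(\Omega;\ell^2))$ predictable. By separability, we may fix linear isometries $I_0:L^2(\Omega)\to\ell^2$ and $I_1:L^2(\Omega;\ell^2)\to\ell^2$. Set
\[
\G b:=\sum_{n\ge1}\Big((I_0\Ex_0b)_n\,B^{2n}(0)+\int_0^T(I_1\phi(t))_n\,dB^{2n}(t)\Big).
\]
The coefficients are deterministic, so $\G b\in\K$. It\^o's isometry gives $\|\G b\|=\|b\|$. Replacing $b$ by $\Ex_tb$ replaces $\phi$ by $\phi{\bf1}_{[0,t]}$, so $\G\Ex_t=\Ex_t\G$. Define $\G'$ in the same way with $B^{2n-1}$.
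\end{proof}

Operators on $L^2(\Omega)$ act coordinatewise on Hilbert-valued variables. Set $\Z:=\G+\sqrt\kappa\,I$, so that $\|\Z\|\le1+\sqrt\kappa$. Let $\mathbb U$ be the Hilbert space of pairs $x=(\vartheta,w)$ with $\vartheta$ deterministic and $w$ adapted, normed by $\|x\|_\lambda^2:=|\vartheta|_\lambda^2+\|w\|_\lambda^2$. For $x\in\mathbb U$ the triple $(\vartheta,w,\G w)$ is admissible, and its cost is
\begin{align}\label{eq:Jhat}
\hat J(x):=\Phi\big(\xi,(S\vartheta,\Z w)\big)+\|x\|_\lambda^2.
\end{align}
Since $\|(S\vartheta,\Z w)\|^2\le\lambda_1^{-1}(1+\sqrt\kappa)^2\|x\|_\lambda^2$, the function $\hat J-\delta\|\cdot\|_\lambda^2$ is convex. Under {\Al}, $\hat J$ therefore has a unique minimizer $x^*=(\vartheta^*,w^*)$, and
\begin{align}\label{eq:sc}
\hat J(x)\ge\hat J(x^*)+\delta\|x-x^*\|_\lambda^2.
\end{align}
Set $\gamma^*:=\G w^*$. To compare $x^*$ with an arbitrary admissible triple, we build a chain of copies of the triple, in which each control generates the Gaussian process of the next.

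\begin{lemma}\label{lem:chain}
Let $(\vartheta,w,\gamma)$ be admissible. There are adapted processes $w_0=w,w_1,w_2,\ldots$ such that $(\xi,w_{n+1},\G w_n)$ has the law of $(\xi,w,\gamma)$ for every $n\ge0$.
\end{lemma}

\begin{proof}
Let $\K_\gamma$ be the closed span of the variables $\Ex_t\gamma^h$, and let $P$ be the orthogonal projection onto it. The space $\K_\gamma$ is invariant under the self-adjoint operators $\Ex_t$, so $P$ commutes with them.

Suppose that $w_n$ is adapted and satisfies \eqref{eq:constraint} in place of $w$. This holds for $n=0$. By polarization and $\Ex_s\Ex_t=\Ex_{s\wedge t}$, the assignment $\Ex_t\gamma^h\mapsto\Ex_t\G w_n^h$ preserves inner products. It extends to an isometry $\mathcal V$ from $\K_\gamma$ into the range of $\G$ which commutes with every $\Ex_t$. Hence
\[
\mathcal U:=\mathcal VP+\G'(I-P):\K\to\K
\]
is an isometry which commutes with every $\Ex_t$, and $\mathcal U\gamma=\G w_n$.

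Let $\tilde B^j$ be a continuous version of $(\mathcal UB^j(t))_t$. Then $(\xi,\tilde B)$ has the law of $(\xi,B)$. Moreover, $\tilde B$ is adapted, and the increments of $(W,\tilde B)$ after time $t$ are independent of $\F_t$. It follows that the substitution $b(\xi,B)\mapsto b(\xi,\tilde B)$ preserves joint laws with $\xi$ and commutes with every $\Ex_t$. On $\K$ it equals $\mathcal U$. Let $w_{n+1}$ be the image of $w$ under this substitution. Then $(\xi,w_{n+1},\G w_n)$ has the required law, and $w_{n+1}$ satisfies the induction hypothesis.
\end{proof}

The chain need not converge, but its averages suffice. The next proposition implies Theorem~\ref{thm:main}(i) and shows that $V=\hat J(x^*)$.

\begin{proposition}\label{prop:limit}
Let {\Af} and {\Al} hold. Every admissible triple satisfies
\[
J(\vartheta,w,\gamma)\ge\hat J(x^*)+\delta|\vartheta-\vartheta^*|_\lambda^2+\frac\delta2\,\W^2\big(\Law(\xi,w,\gamma),\Law(\xi,w^*,\gamma^*)\big).
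\]
\end{proposition}

\begin{proof}
Take $(w_n)$ from Lemma~\ref{lem:chain} and set $u_n:=\G w_n+\sqrt\kappa\,w_{n+1}$. Abbreviate $\Phi(u):=\Phi(\xi,(S\vartheta,u))$. For all $n$, we have $\Phi(u_n)=\Phi(\gamma+\sqrt\kappa\,w)$ and $\|w_n\|_\lambda=\|w\|_\lambda$. Let $\bar w$ and $\bar u$ be the averages over $0\le n<M$. Then
\[
\bar u=\Z\bar w+\frac{\sqrt\kappa}M(w_M-w_0),\qquad v:=\frac1M\sum_{n<M}\|w_n-\bar w\|_\lambda^2=\|w\|_\lambda^2-\|\bar w\|_\lambda^2.
\]
Since $u_n-\Z\bar w=\G(w_n-\bar w)+\sqrt\kappa(w_{n+1}-\bar w)$, Minkowski's inequality gives
\[
\frac1M\sum_{n<M}\|u_n-\bar u\|_\lambda^2\le\frac1M\sum_{n<M}\|u_n-\Z\bar w\|_\lambda^2\le(1+\sqrt\kappa)^2v+O(M^{-1}).
\]
We apply Jensen's inequality to $\Phi+c_0\|\cdot\|^2$ and use that $\Phi$ is Lipschitz on bounded sets. This yields
\[
\Phi(\Z\bar w)\le\Phi(\gamma+\sqrt\kappa\,w)+(1-\delta)v+O(M^{-1}).
\]
Thus $\hat J(\vartheta,\bar w)\le J(\vartheta,w,\gamma)-\delta v+O(M^{-1})$. By \eqref{eq:sc},
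\[
J(\vartheta,w,\gamma)\ge\hat J(x^*)+\delta|\vartheta-\vartheta^*|_\lambda^2+\frac\delta M\sum_{n<M}\|w_n-w^*\|_\lambda^2-O(M^{-1}).
\]
For each $n$, the squared Wasserstein distance in the statement is at most $\|w_{n+1}-w^*\|_\lambda^2+\|w_n-w^*\|_\lambda^2$. Average over $n<M$ and let $M\to\infty$.
\end{proof}

\section{Limit of the Large Sampled System}\label{sec:transfer}

In this section only {\Az} is assumed. We equip $\R^N$ and $\R^m$ with the averaged inner products. Then $Z:=m^{-1/2}z$ has adjoint $Z^*=m^{1/2}N^{-1}z^\top$, and $\|Z\|\to1+\sqrt\kappa$ in probability by \cite{YBK}. Fix $K>(1+\sqrt\kappa)^2$, with $c_0K<\lambda_1$ whenever {\Al} is assumed. The events
\[
\mathcal E_N:=\Big\{\|Z\|^2\le K,\ \ \frac1N\sum_{i=1}^N(S^i)^\top S^i\preceq KI\Big\}\in\F_0^N
\]
have probability tending to one. In Sections~\ref{sec:transfer} and \ref{sec:min}, {\it the sampled system is conditioned on $\mathcal E_N$}. This affects neither the operators $\Ex_t$ nor convergence in probability. For a random vector $\mathbf x$ with $N$ or $m$ entries in a Hilbert space, $\|\mathbf x\|^2$ is the expected average of the squared norms of its entries. We write $\mathbf x_N\simeq\mathbf y_N$ if $\|\mathbf x_N-\mathbf y_N\|\to0$. In both systems, $\Pi$ is the orthogonal projection onto adapted processes for the norm $\|\cdot\|_\lambda$.

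Only part of $L^2(\Omega)$ is visible in the sampled system. Call $\varphi(\xi,g)$, $g\in\R^r$, {\it simple} if it is a finite sum of products $\psi(\xi)\tilde\psi(g)$ of bounded Lipschitz functions. Set $\mathcal R_0:=\{0\}$ and
\[
\mathcal R_{n+1}:=\big\{\varphi(\xi,\G c_1,\ldots,\G c_r);\ r\ge0,\ \varphi\text{ simple},\ c_1,\ldots,c_r\in\mathcal R_n\big\}.
\]
The increasing union $\mathcal R$ is an algebra of bounded variables containing the constants. It is therefore dense in $L^2(\A)$, where $\A$ is the completion of $\sigma(\mathcal R)$. Note that $\xi$ is $\A$-measurable.

\begin{lemma}\label{lem:inv}
$L^2(\A)$ is invariant under $\G$, $\G^*$ and every $\Ex_t$, and $L^2(\A;\Hc_k)$ is invariant under $\Pi$.
\end{lemma}

\begin{proof}
If $c\in\mathcal R$, then $\G c$ is $\A$-measurable, which gives the invariance under $\G$. Let $b=\varphi(\xi,g)$ with $g=(\G c_1,\ldots,\G c_r)$. If $c$ is orthogonal to all the $c_j$, then $\G c$ is centered and independent of $b$. Hence
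\begin{align}\label{eq:Gstar}
\G^*b\in{\rm span}(c_1,\ldots,c_r).
\end{align}
Next, $g-\Ex_tg$, the increments of $W$ after $t$, and $\F_t$ are independent. Integrating out the first two shows that
\begin{align}\label{eq:Et}
\Ex_tb\ \text{ is a simple function of }\ (\zeta,W(\cdot\wedge t))\ \text{ and }\ (\G\Ex_tc_1,\ldots,\G\Ex_tc_r).
\end{align}
By induction, each $\mathcal R_n$ is invariant under $\Ex_t$. Consequently $\Ex[\cdot|\A]$ commutes with every $\Ex_t$. It then preserves adaptedness, and so it commutes with $\Pi$.
\end{proof}

The main result of this section attaches to each $b\in L^2(\A)$ a vector $\RN b$ indexed by the samples and a vector $\CN b$ indexed by the features.

\begin{theorem}\label{thm:transfer}
Let {\Az} hold. There are uniformly bounded linear maps $\RN:L^2(\A)\to L^2(\F_T^N;\R^N)$ and $\CN:L^2(\A)\to L^2(\F_T^N;\R^m)$ with the following properties. For every separable Hilbert space $\mathbb H$ and every $b\in L^2(\A;\mathbb H)$:
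\begin{itemize}
\item[(i)] $\Ex\,\W^2\big(\frac1N\sum_i\delta_{(\xi^i,(\RN b)_i)},\Law(\xi,b)\big)\to0$ and $\Ex\,\W^2\big(\frac1m\sum_a\delta_{(\CN b)_a},\Law(\G b)\big)\to0$;
\item[(ii)] $Z\CN b\simeq\RN\Z b$ and $Z^*\RN b\simeq\CN\Z^*b$;
\item[(iii)] $\Ex_t\CN b\simeq\CN\Ex_tb$ for every $t$, and $\Pi\CN b\simeq\CN\Pi b$ if $\mathbb H=\Hc_k$.
\end{itemize}
\end{theorem}

To prove it, we first find an orthonormal basis of $L^2(\A)$ which can be computed recursively. We then run the same recursion with the matrix $Z$, which gives (i) and (ii). Finally, we duplicate the future of the recursion to obtain (iii).

\begin{definition}
A program is a finite or infinite orthonormal sequence $(b_j)$ in $L^2(\Omega)$ such that
\[
b_j=\varphi_j(\xi,g_1,\ldots,g_{j-1}),\qquad g_j:=\G b_j,
\]
with $\varphi_j$ simple. It is $t$-split if each index is of one of two types. For a future index, $\Ex_tb_j=0$. For a past index, $\Ex_tb_j=b_j$, and $\varphi_j$ involves only $(\zeta,W(\cdot\wedge t))$ and the $g_n$ with past indices.
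\end{definition}

The $g_j$ are independent standard Gaussian variables, independent of $\xi$. By \eqref{eq:Gstar},
\begin{align}\label{eq:Gstar2}
\G^*b_j=\sum_{n<j}\Ex[b_jg_n]\,b_n.
\end{align}

\begin{lemma}\label{lem:prog}
Let $c\in\mathcal R$. Every finite program extends to a finite program whose span contains $c$. The same holds for $t$-split programs.
\end{lemma}

\begin{proof}
We argue by induction on $n$ for $c\in\mathcal R_n$. Let $c=\varphi(\xi,\G c_1,\ldots,\G c_r)$ with $c_j\in\mathcal R_{n-1}$. First extend the program so that its span contains all the $c_j$. Then $c$ is a simple function of $\xi$ and the $g_j$ of the program, and so is its Gram--Schmidt residual. Append the normalized residual if it is not zero.

In the split case, do this for $\Ex_tc$ and then for $c-\Ex_tc$. The first variable is orthogonal to the future $b_j$, so its residual is of past type by \eqref{eq:Et}. The second is orthogonal to the past $b_j$, so its residual is of future type.
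\end{proof}

Given the functions $\varphi_j$, define $\mathbf b_j,\mathbf g_j\in\R^N$ and $\mathbf h_j\in\R^m$ recursively by
\begin{align}\label{eq:amp}
\mathbf b_{j,i}=\varphi_j(\xi^i,\mathbf g_{1,i},\ldots,\mathbf g_{j-1,i}),\qquad
\sqrt\kappa\,\mathbf h_j=Z^*\mathbf b_j-\sum_{n<j}\Ex[b_jg_n]\,\mathbf h_n,\qquad
\mathbf g_j=Z\mathbf h_j-\sqrt\kappa\,\mathbf b_j.
\end{align}
The next lemma is a special case of Theorem 2.4 of \cite{WZF}. The reduction is given in the Appendix.

\begin{lemma}\label{lem:se}
Let $z$ be as in {\Az}. Let $\xi,\xi^1,\xi^2,\ldots$ be i.i.d.\ square integrable variables in a separable Banach space, independent of $z$. Let $g_1,\ldots,g_r$ be i.i.d.\ standard Gaussian, independent of $\xi$. Suppose that the $\varphi_j$ are simple and that the variables $b_j=\varphi_j(\xi,g_1,\ldots,g_{j-1})$, $j\le r$, are orthonormal. Then, in $\W$ and in probability, the empirical laws of $(\xi^i,\mathbf g_{1,i},\ldots,\mathbf g_{r,i})_{i\le N}$ and $(\mathbf h_{1,a},\ldots,\mathbf h_{r,a})_{a\le m}$ converge to $\Law(\xi,g_1,\ldots,g_r)$ and $\Law(g_1,\ldots,g_r)$.
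\end{lemma}

On $\mathcal E_N$ the averaged norm of each iterate is bounded by a constant, and the averages $N^{-1}\sum_i|\xi^i|^2$ are uniformly integrable. The Wasserstein distances in Lemma~\ref{lem:se} therefore also tend to zero in mean square.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:transfer}}]
{\it Step 1: construction, and proof of (i) and (ii).} By Lemma~\ref{lem:prog} and separability, some program $(b_j)_{j\ge1}$ is an orthonormal basis of $L^2(\A)$. With its iterates \eqref{eq:amp}, set
\[
\RN b:=\sum_{j\le r_N}\mathbf b_j\,\Ex[b_jb],\qquad\CN b:=\sum_{j\le r_N}\mathbf h_j\,\Ex[b_jb].
\]
For fixed $r$, the expected Gram matrices of $(\mathbf b_j)_{j\le r}$ and $(\mathbf h_j)_{j\le r}$ tend to the identity, by Lemma~\ref{lem:se}. We let $r_N\to\infty$ so slowly that $\|\RN\|,\|\CN\|\le2$. By density, it is now enough to verify the assertions for finite sums $b=\sum_jb_jx_j$ with $x_j\in\mathbb H$.

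For such sums, (i) follows from Lemma~\ref{lem:se}. The same lemma gives $\|\mathbf g_j-\RN b\|\to\|g_j-b\|$ for every finite linear combination $b$ of the basis. Letting $b$ approach $g_j$ yields $\mathbf g_j\simeq\RN g_j$. In view of \eqref{eq:Gstar2}, the last two equations in \eqref{eq:amp} are then assertion (ii) for $b=b_j$.

Applying (i) to the pair $(b,\varphi(\xi,b))$, we also obtain, for every Lipschitz map $\varphi$,
\begin{align}\label{eq:nonlin}
\RN\varphi(\xi,b)\simeq\big(\varphi(\xi^i,(\RN b)_i)\big)_{i\le N}.
\end{align}

{\it Step 2: conditional expectations.} Fix $t$. From now on, let $(b_j)$ be a finite $t$-split program, and let the bold symbols denote its iterates. By induction on $j$, using \eqref{eq:nonlin}, (ii) and \eqref{eq:Gstar2},
\[
\mathbf b_j\simeq\RN b_j,\qquad\mathbf h_j\simeq\CN b_j,\qquad\mathbf g_j\simeq\RN g_j.
\]
By Lemma~\ref{lem:prog}, the spans of such programs cover $\mathcal R$. It thus suffices to show that $\Ex_t\mathbf h_j=\mathbf h_j$ for past $j$, and that $\Ex_t\mathbf h_j\simeq0$ for future $j$.

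If $j$ is past and $n$ is future, then $\Ex[b_jg_n]=0$, because $\Ex_tg_n=0$. The equations \eqref{eq:amp} for past indices hence form a closed system, whose solution is $\F_t^N$-measurable. This proves the first claim.

For the second, let $\xi'=(\zeta,W')$, where $W'=W$ on $[0,t]$ and $W'$ has fresh independent increments after $t$. Let $g_n':=g_n$ for past $n$, and let $g_n'$ be a fresh standard Gaussian variable for future $n$. After each future element $b_j$, insert
\[
b_j':=\varphi_j(\xi',g_1',\ldots,g_{j-1}'),
\]
and associate with it the Gaussian variable $g_j'$. Given $\zeta$, $W(\cdot\wedge t)$ and the past $g_n$, the pairs $(\xi,g)$ and $(\xi',g')$ are i.i.d., and the future elements have mean zero. The enlarged sequence is therefore orthonormal, and Lemma~\ref{lem:se} applies to it with $(\xi,\xi')$ in place of $\xi$.

For future $n$ we have $\Ex[b_jg_n']=\Ex[b_j'g_n]=0$, and for all $n$ we have $\Ex[b_j'g_n']=\Ex[b_jg_n]$. The enlarged recursion thus consists of the original one run on $(z,(\xi^i))$ and of the original one run on $(z,(\xi'^{\,i}))$, with the past iterates in common. For future $j$, the two outputs $\mathbf h_j$ and $\mathbf h_j'$ are i.i.d.\ given $\F_t^N$. By Lemma~\ref{lem:se} and bounded convergence,
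\[
\|\Ex_t\mathbf h_j\|^2=\Ex\Big[\frac1m\sum_{a=1}^m\mathbf h_{j,a}\mathbf h'_{j,a}\Big]\longrightarrow\Ex[g_jg_j']=0.
\]

{\it Step 3: the adapted projection.} Let $\Hc_{k,t}$ be the subspace of paths which vanish on $[0,t]$. In either system, the adapted processes are the closed span of the products $c\,h$ in which either $c$ is known at time $t$ and $h\in\Hc_{k,t}$, or $c$ is known at time $0$ and $h\in\Hc_k$. This is the density of elementary processes, applied to the derivative when $\lambda_2>0$. A process $w$ is adapted if and only if $\Ex_tw^h=w^h$ for all $t$ and all $h\perp\Hc_{k,t}$. So the orthogonal complement is the closed span of the products $c\,h$ with $\Ex_tc=0$ and $h\perp\Hc_{k,t}$.

Since $\Ex[\cdot|\A]$ commutes with $\Ex_t$, the products of these two kinds with $c\in L^2(\A)$ span a dense subspace of $L^2(\A;\Hc_k)$. For the first kind, Step 2 gives $\CN(ch)\simeq(\Ex_t\CN c)h$, which is adapted. For the second, $\CN(ch)\simeq(\CN c-\Ex_t\CN c)h$, which is orthogonal to all adapted processes. This proves (iii).
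\end{proof}

\section{Convergence of Minimizers of Sampled Objective Functionals}\label{sec:min}

Set $\bar J_N:=\Ex[J_N]$, still conditioned on $\mathcal E_N$. Let $\mathsf j$ denote the adjoint of the inclusion of $\Hc_k$, or of $\Hc_l$, into $L^2$. By Lemma~\ref{lem:reg},
\begin{align}
\nabla\hat J(\vartheta,w)&=\Big(2\vartheta+\mathsf j\,\Ex[S^\top D^1],\ \ 2w+\Pi\,\mathsf j\,\Z^*D^2\Big),\label{eq:grad}\\
\nabla\bar J_N(\vartheta,\theta)&=\Big(2\vartheta+\Pi\,\mathsf j\,\frac1N\sum_{i=1}^N(S^i)^\top\mathbf D_i^1,\ \ 2\theta+\Pi\,\mathsf j\,Z^*\mathbf D^2\Big).\label{eq:gradN}
\end{align}
Here $D$ is the gradient of $\Phi$ on $\Omega$ at $U=(S\vartheta,\Z w)$, and $\mathbf D$ is the pathwise gradient of $\Phi$ on $\{1,\ldots,N\}$ at $\mathbf U=(U^i)_i$. Let $\mathbb U_\A$ be the closed subspace of $\mathbb U$ on which $w$ is $\A$-measurable. By Lemmas~\ref{lem:reg} and \ref{lem:inv}, $\nabla\hat J$ maps $\mathbb U_\A$ into itself. For $x=(\vartheta,w)\in\mathbb U_\A$, define the control
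\[
\mathcal I_Nx:=(\vartheta,\Pi\CN w).
\]

\begin{lemma}\label{lem:grad}
Let {\Az} and {\Af} hold. Let $x=(\vartheta,w)\in\mathbb U_\A$, and let $x_N$ be controls with $x_N\simeq\mathcal I_Nx$. Then $x_N$ converges to $(\vartheta,w,\G w)$, $J_N(x_N)\to\hat J(x)$ in probability, and
\begin{align}\label{eq:gradtransfer}
\nabla\bar J_N(x_N)\simeq\mathcal I_N\nabla\hat J(x).
\end{align}
\end{lemma}

\begin{proof}
Write $x_N=(\vartheta_N,\theta_N)$. By Theorem~\ref{thm:transfer}(iii), $\theta_N\simeq\CN w$. By Theorem~\ref{thm:transfer}(ii) and \eqref{eq:nonlin}, $\mathbf U\simeq\RN U$. Theorem~\ref{thm:transfer}(i) now gives Definition~\ref{def:conv}(i), in mean square. It also shows that the distance $e_N$ in $\W$ between the empirical law of $(\xi^i,U^i,(\RN D)_i)$ and $\Law(\xi,U,D)$ satisfies $\Ex[e_N^2]\to0$.

Fix a realization of the sampled system and take an optimal coupling of these two laws. We apply \eqref{eq:lip} on the coupling space. This bounds both $\W(\mu^N,\Law(\xi,U,X))$ and the averaged norm of $\mathbf D-\RN D$ by $Ce_N$. Hence Definition~\ref{def:conv}(ii) holds in mean square, and $\mathbf D\simeq\RN D$. The losses have gradients of linear growth, and $\|\G w\|_\lambda=\|w\|_\lambda$. So the quantity inside the brackets in \eqref{eq:cost} tends to $\hat J(x)$ in $L^1$, and therefore so does $J_N(x_N)$.

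By Theorem~\ref{thm:transfer}(ii) and (iii),
\[
\Pi\,\mathsf j\,Z^*\mathbf D^2\simeq\CN\Pi\,\mathsf j\,\Z^*D^2.
\]
The coupling shows that $N^{-1}\sum_i(S^i)^\top\mathbf D_i^1\to\Ex[S^\top D^1]$ in probability. On $\mathcal E_N$ this average is bounded by $C(1+e_N)$, so it converges in mean square. Comparing \eqref{eq:grad} with \eqref{eq:gradN} gives \eqref{eq:gradtransfer}.

It remains to treat the test batch $(\tilde z,(\tilde\xi^i))$. Set $\tilde Z:=m^{-1/2}\tilde z$. For $\theta$ independent of $\tilde z$ we have $\|\tilde Z\theta\|=\|\theta\|$. By approximation and \eqref{eq:lip}, it is thus enough to find the limiting empirical law of the rows
\[
\big(\tilde\xi^i,(\tilde Z\mathbf h_1)_i,\ldots,(\tilde Z\mathbf h_r)_i\big),\qquad i\le N,
\]
where the $\mathbf h_j$ are the iterates which define $\CN$. Given the training batch, these rows are i.i.d. By Lemma~\ref{lem:se}, the Gram matrix of the $\mathbf h_j$ tends to the identity, and $\max_a|\mathbf h_{j,a}|/\sqrt m\to0$. By Lindeberg's theorem and the convergence of second moments, the conditional law of one row tends to $\Law(\xi,g_1,\ldots,g_r)$ in $\W$, in probability. Coupling the rows with i.i.d.\ samples from the limit shows that their empirical law does too. This proves Definition~\ref{def:conv}(iii).
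\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Part (i) was proved in Section~\ref{sec:limit}. The functional $\hat J$ is strongly convex with a Lipschitz gradient, so gradient descent from $0$ with a small step converges to $x^*$. The iterates stay in $\mathbb U_\A$, and hence $x^*\in\mathbb U_\A$.

Set $\delta':=1-c_0K/\lambda_1>0$. By the definition of $\mathcal E_N$, the functional $\bar J_N-\delta'\|\cdot\|_\lambda^2$ is convex. So $\bar J_N$ has a unique minimizer $x_N^*$. Controls can be pasted along events of $\F_0^N$, so $x_N^*$ is also the unique control which attains $V_N$ almost surely on $\mathcal E_N$. By strong convexity, \eqref{eq:gradtransfer} and $\nabla\hat J(x^*)=0$,
\[
\|x_N^*-\mathcal I_Nx^*\|_\lambda\le\frac1{2\delta'}\|\nabla\bar J_N(\mathcal I_Nx^*)\|_\lambda\longrightarrow0.
\]
Lemma~\ref{lem:grad}, applied to $x_N^*$, gives (ii) and (iii).
\end{proof}

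Without {\Al}, we can still describe the controls produced by gradient descent.

\begin{proposition}\label{prop:gd}
Let {\Az} and {\Af} hold. Let $x_{N,n}$ and $x_n=(\vartheta_n,w_n)$ be the $n$-th gradient descent iterates for $\bar J_N$ and $\hat J$, started at $0$ with the same fixed step. For each fixed $n$, the controls $x_{N,n}$ converge to the admissible triple $(\vartheta_n,w_n,\G w_n)$, and $J_N(x_{N,n})\to\hat J(x_n)$ in probability.
\end{proposition}

\begin{proof}
Induction on $n$ and \eqref{eq:gradtransfer} give $x_{N,n}\simeq\mathcal I_Nx_n$. Now apply Lemma~\ref{lem:grad}.
\end{proof}

\begin{remark}
Suppose that the weights must be chosen before the noise is observed. Then the proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:gd} apply with $\Ex_0$ in place of $\Pi$, and with $w,\gamma$ required to be $\F_0$-measurable in Definition~\ref{def:adm}.
\end{remark}

\section{Connection to Deep ResNets}\label{sec:resnet}

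\subsection{Networks with a High-Dimensional Input}

Consider standard Gaussian inputs in $\R^{m+r}$, with $r$ fixed, and suppose that $(X^i(0),Y^i)$ depends on the input only through $r$ linear combinations. After a rotation, these are functions of the first $r$ coordinates, which we place in $S^i$. The other coordinates form $z$ and are independent of $\zeta^i$. The penalty in \eqref{eq:cost} is the squared norm of the whole weight matrix $(\vartheta,\theta/\sqrt m)$, which the rotation does not change. Thus {\Az} covers Gaussian multi-index data.

An identity block in $S^i$ provides finitely many further weights, such as biases and hidden-to-hidden weights. For example, write $U=(s,v,u)$, where $s+u$ is the contribution of the input and $v$ is the hidden weight matrix, and take
\[
f(t,U,x,\eta)=\tanh\big(s+u+\tau(v)\beta(x,\eta)\big).
\]
Let $\tau$, $\rho$ and $\beta$ be smooth compactly supported truncations of the identity, of $x\mapsto(x,x^2)$ and of the batch normalization map. Then {\Af} holds for a loss such as $\sqrt{1+|x-y|^2}$. For $\lambda_1$ large enough, Theorem~\ref{thm:main} shows that the test loss minus the training loss of the optimal network converges to
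\[
\Phi\big(\xi,(S\vartheta^*,\gamma^*)\big)-\Phi\big(\xi,(S\vartheta^*,\gamma^*+\sqrt\kappa\,w^*)\big).
\]

\subsection{Relation to the Deterministic FPK Problem}

The deterministic problem is $V^0:=\min_\vartheta\{\Phi(\xi,(S\vartheta,0))+|\vartheta|_\lambda^2\}$. It is the control of the nonlinear FPK equation of \eqref{eq:mkv} by a deterministic path. Let $\vartheta^0$ be its minimizer, let $D^2_0$ be the second block of the gradient of $\Phi$ at $(S\vartheta^0,0)$, and set $\Delta:=\|\Pi\,\mathsf j\,D_0^2\|_\lambda^2$. We have $\Delta=0$ exactly when $\Ex_t[D_0^2(t)]=0$ for almost every $t$, that is, when no private control improves the loss to first order.

\begin{corollary}\label{cor:gap}
Under the assumptions of Theorem~\ref{thm:main},
\begin{align}\label{eq:gap}
\frac{\kappa\Delta}{4+2C_0(1+\sqrt\kappa)^2/\lambda_1}\le V^0-V\le\frac{\kappa\Delta}{4\delta}.
\end{align}
If instead $m/N\to0$ and $\lambda_1>c_0$, then $V_N\to V^0$ in probability.
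\end{corollary}

\begin{proof}
The variable $D_0^2$ is a function of $\xi$, so $\G^*D_0^2=0$. By \eqref{eq:grad}, $\nabla\hat J(\vartheta^0,0)=(0,\sqrt\kappa\,\Pi\,\mathsf j\,D_0^2)$, which has squared norm $\kappa\Delta$. The first order Taylor remainder of $\hat J$ for an increment $x$ lies between $\delta\|x\|_\lambda^2$ and $(1+C_0(1+\sqrt\kappa)^2/(2\lambda_1))\|x\|_\lambda^2$. Minimizing the two quadratic bounds gives \eqref{eq:gap}.

Now let $m/N\to0$. The cost of the control $(\vartheta^0,0)$ tends to $V^0$, by the law of large numbers and \eqref{eq:lip}. This is the upper bound. In terms of the weights $\theta_a/\sqrt m$, adding features enlarges the set of controls, so it can only lower $V_N$. We add features until their number is $\lceil\kappa N\rceil$, apply Theorem~\ref{thm:main} and \eqref{eq:gap}, and let $\kappa\to0$.
\end{proof}

\begin{remark}
The other end of the range of $\kappa$ is classical McKean--Vlasov control. Take $S=0$ and $\lambda=\kappa\bar\lambda$, and set $v:=\sqrt\kappa\,w$. Then $J=\Phi(\xi,(0,v+\gamma))+\|v\|_{\bar\lambda}^2$ at $\vartheta=0$, and $\|\gamma\|_{\bar\lambda}=\kappa^{-1/2}\|v\|_{\bar\lambda}$. Every adapted $v$ occurs, and $\Phi\ge0$ is Lipschitz on bounded sets. Hence $V$ differs by $O(\kappa^{-1/2})$ from $\inf_v\{\Phi(\xi,(0,v))+\|v\|_{\bar\lambda}^2\}$.
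\end{remark}

\subsection{An Explicit Formula for a Convex Terminal Loss}

Assume now that $d=k=p=1$, that $S$, $\rho$ and $R$ vanish, that $f$ equals the second block of $U$, and that $L(\cdot,y)$ is convex. Thus
\begin{align}\label{eq:integrator}
dX^i(t)=\frac1{\sqrt m}\sum_{a=1}^mz_{ia}\theta_a(t)\,dt+\varepsilon\,dW^i(t),
\end{align}
and $c_0=0$. With $\ell:=\sqrt{\lambda_2/\lambda_1}$, set
\[
\Lambda(0):=\frac T{\lambda_1},\qquad\Lambda(t):=\frac1{\lambda_1}\Big(T-t-\ell\tanh\frac{T-t}\ell\Big),\quad t>0,
\]
where the last term is $0$ if $\ell=0$. Let $\nu:=\delta_0+dt$. Let $\mathcal Q$ be the set of finite measures $q\ll\nu$ on $[0,T]$ with $\int dq/\Lambda<\infty$.

A {\it step function} $\chi$ is given by a grid $0=t_0<\cdots<t_n=T$ and by values $\chi_j>0$ on the cells $I_0:=\{0\}$ and $I_j:=(t_{j-1},t_j]$. Set $\sigma_j^2:=\varepsilon^2|I_j|+q(I_j)$, and let $G$ be standard Gaussian. Starting from $\phi_n:=L$, define
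\begin{align}\label{eq:rec}
\bar\phi_j(x,y):=\Ex\min_a\Big\{\phi_j(x+\sigma_jG+a,y)+\frac{a^2}{2\chi_j}\Big\},\qquad
\phi_{j-1}(x,y):=\max_a\Big\{\bar\phi_j(x+a,y)-\frac{a^2}{2\chi_j}\Big\}.
\end{align}

\begin{theorem}\label{thm:parisi}
In this setting, let {\Az} and {\Af} hold. For all $\lambda_1>0$ and $\lambda_2\ge0$, the values $V_N$ converge in probability to
\[
V=\min_{q\in\mathcal Q}\ \sup_\chi\ \mathcal P(q,\chi),\qquad
\mathcal P(q,\chi):=\Ex\big[\bar\phi_0(X(0),Y)\big]+\int_{[0,T]}\Big(\frac1\Lambda-\frac\kappa{2\chi}\Big)dq.
\]
\end{theorem}

\begin{proof}
Set $\Xi:=X(0)+\varepsilon W(T)$. For $M\in L^2(\Omega)$, let $q_M$ be the measure with $q_M([0,t])=\Ex[(\Ex_tM)^2]$. By martingale representation, $q_M\ll\nu$.

{\it Step 1.} We claim that
\begin{align}\label{eq:scalar}
V=\min\Big\{\Ex L(\Xi+\Gamma+A,Y)+\int\frac{dq}\Lambda;\ \ q\in\mathcal Q,\ \Gamma\in\K,\ A\in L^2(\Omega),\ q_\Gamma=q,\ q_A=\kappa q\Big\}.
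\end{align}
Let $h_t$ be the Riesz representative of $h\mapsto\int_0^Th$, on $\Hc_{1,t}$ if $t>0$ and on $\Hc_1$ if $t=0$. Solving $\lambda_1h-\lambda_2h''=1$ with the corresponding boundary conditions gives $|h_t|_\lambda^2=\int_0^Th_t=\Lambda(t)$.

Let $w$ be adapted and $M=\int_0^Tw$. Since $\Ex_tw-\Ex_sw\in\Hc_{1,s}$, we have
\[
q_M((s,t])\le\Lambda(s)\|\Ex_tw-\Ex_sw\|_\lambda^2,\qquad q_M(\{0\})\le\Lambda(0)\|\Ex_0w\|_\lambda^2.
\]
Summing over finer and finer grids gives $\int dq_M/\Lambda\le\|w\|_\lambda^2$. So an admissible triple yields a competitor in \eqref{eq:scalar} of no larger cost, namely $\Gamma=\int_0^T\gamma$ and $A=\sqrt\kappa\,M$. Conversely, for $q_M\in\mathcal Q$ the process
\[
\mathsf TM:=\frac{h_0}{\Lambda(0)}\Ex_0M+\int_0^T\frac{h_t}{\Lambda(t)}\,d(\Ex_tM)
\]
is adapted, has time integral $M$, and satisfies $\|\mathsf TM\|_\lambda^2=\int dq_M/\Lambda$. So a competitor in \eqref{eq:scalar} yields the admissible triple $(0,\mathsf TA/\sqrt\kappa,\mathsf T\Gamma)$, of the same cost. This proves the claim.

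{\it Step 2.} Fix $q\in\mathcal Q$ and any $\Gamma\in\K$ with $q_\Gamma=q$. We claim that
\begin{align}\label{eq:dp}
\Ex\big[\bar\phi_0(X(0),Y)\big]=\min_{A\in L^2(\Omega)}\Big\{\Ex L(\Xi+\Gamma+A,Y)+\int\frac{dq_A}{2\chi}\Big\}.
\end{align}
We omit $y$. Suppose that $\phi_j\ge0$ is convex with a $C$-Lipschitz derivative. If $\alpha$ is centered, then $\Ex\alpha^2=\Ex(\alpha-a)^2-a^2$ for every $a\in\R$. By \eqref{eq:rec}, this implies
\[
\Ex\Big[\phi_j(x+\sigma_jG+\alpha)+\frac{\alpha^2}{2\chi_j}\Big]\ge\phi_{j-1}(x).
\]
The derivative of $\bar\phi_j$ has Lipschitz constant at most $C/(1+C\chi_j)<1/\chi_j$, so the maximum in \eqref{eq:rec} is attained at some $a^*$. Let $\hat a$ be the inner minimizer in $\bar\phi_j(x+a^*)$. The first order conditions give $\Ex\hat a=-\chi_j\bar\phi_j'(x+a^*)=-a^*$. Hence $\alpha=a^*+\hat a$ is centered and achieves equality.

It follows that $\phi_{j-1}$ is a partial minimum of a convex function and an infimum of $C$-semiconcave functions. It is therefore again convex, with a $C$-Lipschitz derivative, and it is nonnegative with quadratic growth in $(x,y)$. We apply this conditionally to the increments $\Ex_{t_j}A-\Ex_{t_{j-1}}A$, for $j=n,\ldots,1$. The remaining term $\Ex_0A$ is unconstrained, and minimizing over it gives \eqref{eq:dp}.

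{\it Step 3.} The Lagrangian $\Ex L(\Xi+\Gamma+A,Y)+\frac12\int\chi^{-1}d(q_A-\kappa q)$ is convex, continuous and coercive in $A$. It is affine in $\chi^{-1}$, which ranges over a convex cone. Let $s$ be its sup--min value, which is finite because $A=0$ is allowed. Its sublevel sets at level $s$, indexed by $\chi$, are weakly compact. Any finitely many of them intersect, by the minimax theorem on a simplex. So all of them have a common point. Together with \eqref{eq:dp}, this gives
\begin{align}\label{eq:ineq}
\sup_\chi\mathcal P(q,\chi)=\min_{A:\ q_A\le\kappa q}\Ex L(\Xi+\Gamma+A,Y)+\int\frac{dq}\Lambda.
\end{align}
For the optimal $(q,\Gamma)$ in \eqref{eq:scalar}, the right side is at most $V$.

{\it Step 4.} It remains to show that \eqref{eq:ineq} is at least $V$ for every $q$. Identify $\K$ with $L^2([0,T]\times[0,1],\nu\otimes dx)$ by sending $B^n(t)$ to ${\bf1}_{[0,t]}\otimes e_n$, where $(e_n)$ is an orthonormal basis of $L^2(0,1)$. Choose $\Gamma$ to correspond to $\sqrt{dq/d\nu}\otimes1$, and let $A$ attain the minimum in \eqref{eq:ineq}.

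For a Borel function $r:[0,T]\to[0,1]$, let $P_r$ be the conditional expectation given $\xi$ and the elements of $\K$ supported in $\{x\le r(t)\}$. In the Wiener chaos expansion, $P_r$ multiplies the kernels by indicator functions. It therefore commutes with $\Ex_t$, increases with $r$, and is strongly continuous under $\nu$-a.e.\ convergence of $r$. In particular, $q_{P_rA}$ increases with $r$, and $q_{P_r\Gamma}=rq$.

Set $r_0:=1$ and define $r_{n+1}$ by $\kappa r_{n+1}q=q_{P_{r_n}A}$, with $r_{n+1}:=1$ where $dq/d\nu=0$. Then $r_1\le1$, and by induction the sequence decreases. Its limit $r$ satisfies $q_{P_rA}=\kappa rq$. So $(rq,P_r\Gamma,P_rA)$ is a competitor in \eqref{eq:scalar}. By Jensen's inequality, its cost is at most \eqref{eq:ineq}.
\end{proof}

\begin{remark}
The recursion \eqref{eq:rec} is a splitting scheme for the Parisi equation
\[
\partial_t\phi+\tfrac12(\varepsilon^2+\dot q)\,\partial_{xx}\phi+\tfrac12\dot\chi\,(\partial_x\phi)^2=0,\qquad\dot q:=dq/dt.
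\]
We neither use nor prove the convergence of the scheme. In spin glass theory this equation comes from a hierarchy of states. Here it appears in a convex problem, and the hierarchy is the filtration.

The loss $L=(x-y)^2$ provides a check. With $\mathfrak n:=\Ex[(X(0)-Y)^2]\delta_0+\varepsilon^2dt$, the first term of $\mathcal P$ is $\int s\,d(\mathfrak n+q)$, where $s:=(1+2\chi)^{-1}$. The coefficient of $dq$ in $\mathcal P$ vanishes when $(1+\Lambda s)(1-s)=\kappa\Lambda s$. This is the Marchenko--Pastur equation for the limit of $N^{-1}{\rm tr}(I+\Lambda zz^\top/N)^{-1}$. The resulting value $\int s\,d\mathfrak n$ is the one found by diagonalizing the linear-quadratic problem.
\end{remark}

\section{Concluding Remarks and Future Directions}\label{sec:end}

For smooth coefficients and i.i.d.\ features, and under convexity or strong regularization, we have found the large sample limit of a shared adapted control whose dimension is proportional to the sample size.

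Assumption {\Al} is a real restriction. For nonlinear dynamics with small $\lambda_1$, we describe finitely many gradient steps, but not the global minimum. Already for $\varepsilon=0$ this regime contains non-convex perceptron-type problems, for which replica symmetry breaking is predicted (see \cite{MZ24,MZ26}). We therefore do not expect \eqref{eq:V} to give the value there in general. We have also not obtained a rate of convergence, and the hidden width $d$ is fixed throughout. Letting $d$ grow with $N$ would require new methods.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Picard iteration and Gronwall's lemma give a unique solution of \eqref{eq:mkv} and the bound on $X-\tilde X$ in \eqref{eq:lip}. Let $\eta$ denote the last argument of $f$. With all derivatives evaluated along the solution, let $P$ solve the linear backward equation
\[
-P'=\nabla_xf^\top P+\nabla\rho(X)^\top\Ex[\nabla_\eta f^\top P]+\nabla_xR,\qquad P(T)=\nabla_xL,
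\]
and set $D:=\nabla_Uf^\top P$. The expectations in the two equations depend only on $\Law(\xi,U)$. Once they are fixed, the equations are solved path by path. This gives the measurability statement.

If $\nabla_xL$ and $\nabla_xR$ are bounded, Gronwall's lemma bounds first $\Ex|P|$ and then $|P|$ by a constant. Otherwise, $\nabla f$ and $\nabla\rho$ do not depend on the state or the input. In both cases, the terms in the equation for $P-\tilde P$ which contain differences of coefficients are bounded by
\[
C\big(|U-\tilde U|+|X-\tilde X|+|Y-\tilde Y|+\Ex|U-\tilde U|+\Ex|X-\tilde X|\big).
\]
The same holds for the corresponding term in $D-\tilde D$. Another application of Gronwall's lemma gives \eqref{eq:lip}.

Finally, let $\tilde\xi=\xi$. Then $\tilde X-X$ is absolutely continuous and vanishes at $0$. Integrating the derivative of $\Ex[P\cdot(\tilde X-X)]$ gives
\[
\Ex\Big[\nabla_xL\cdot(\tilde X-X)(T)+\int_0^T\nabla_xR\cdot(\tilde X-X)dt\Big]=\Ex\int_0^TD\cdot(\tilde U-U)dt+\Ex\int_0^TP\cdot\mathfrak r\,dt,
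\]
where $\mathfrak r$ collects the second order Taylor remainders of $f$ and $\rho$. We have $\Ex\int_0^T|\mathfrak r|dt\le C\|\tilde U-U\|^2$, and either $\mathfrak r=0$ or $P$ is bounded. The left side equals $\Phi(\xi,\tilde U)-\Phi(\xi,U)+O(\|\tilde U-U\|^2)$. Hence $D$ is the Fr\'echet gradient.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:se}]
We use the following case of Theorem 2.4 of \cite{WZF}. Let $\mathsf W$ be a symmetric $n\times n$ matrix such that the entries of $\sqrt n\,\mathsf W$ on and above the diagonal are i.i.d., sub-Gaussian, centered and of variance one. Let the initial vector $u_1$ and finitely many side information vectors $F$ be independent of $\mathsf W$, with uniformly bounded entries and an almost surely convergent joint empirical law. Define
\[
y_s=\mathsf Wu_s-\sum_{s'<s}\Ex[\partial_{s'}u_s]\,u_{s'},\qquad u_{s+1}=u_{s+1}(y_1,\ldots,y_s,F).
\]
Here the functions $u_s$ act row by row and are continuous, of polynomial growth, and Lipschitz in the $y$ variables. Expectations refer to the limit law of $(u_1,F)$ and to independent standard Gaussian $y$ variables. Suppose that the $u_s$ are orthonormal under this law. Then the empirical law of $(u_1,F,y_1,\ldots,y_s)$ converges to it in $\W$, almost surely.

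Take $n=N+m$, and let $z/\sqrt n$ be the off-diagonal block of $\mathsf W$, with the diagonal blocks sampled independently. Let $\iota$ be the indicator of the first $N$ coordinates, and set $\pi:=1/(1+\kappa)$. As side information take $\iota$ and the products $\iota\psi(\xi^i)$, for the functions $\psi$ which occur in the $\varphi_j$ and for one further arbitrary bounded Lipschitz $\psi$. Set
\[
u_{2j-1}:=\pi^{-1/2}\,\iota\,\varphi_j(\xi,y_2,y_4,\ldots,y_{2j-2}),\qquad u_{2j}:=(1-\pi)^{-1/2}(1-\iota)\,y_{2j-1},
\]
truncating the side information outside its bounded range. These functions are orthonormal. By Gaussian integration by parts, the only nonzero coefficients are
\[
\Ex[\partial_{2j-1}u_{2j}]=\sqrt{1-\pi},\qquad\Ex[\partial_{2j'}u_{2j-1}]=\sqrt\pi\,\Ex[b_jg_{j'}],\quad j'<j.
\]
Let $\mathbf g_j$ be the first block of $y_{2j}$ and $\mathbf h_j$ the second block of $y_{2j-1}$. They satisfy \eqref{eq:amp}, with $Z$ and $Z^*$ multiplied by deterministic factors which tend to one. These factors are negligible, because the $\varphi_j$ are Lipschitz and $\|Z\|$ is bounded in probability. Since the additional $\psi$ is arbitrary, the empirical laws converge weakly jointly with $\xi^i$. Their second moments converge as well, which gives convergence in $\W$.
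\end{proof}

\end{document}
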